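# A short proof of the square-root rate for quantile optimization in semidiscrete optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile optimal transport asks for a coupling of two given distributions that makes a chosen quantile of the cost as small as possible. When one distribution is discrete, Zhu and Ryzhov characterized the optimal plans and showed that the choice probabilities of one such plan can be learned from $N$ samples at the rate $N^{-1/2}$. We give a short, elementary proof of both results. Its key step is an inequality, obtained by sorting the alternatives, which bounds the error in the choice probabilities by the error in their averages. The dual variables therefore never have to be recovered. The argument uses weaker assumptions than the original, and it covers geographical partitioning with any number of facilities.

## 1 Introduction

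In semidiscrete optimal transport, a continuous random variable $X$ is coupled with a random variable $Y$ taking $K$ values. Both marginal distributions are prescribed, and the joint distribution $\pi$ is usually chosen to minimize the mean of a cost $c(X,Y)$. Zhu & Ryzhov (2026), cited below as ZR, study instead the problem

$$\inf_\pi\ \inf\{t: P_\pi(c(X,Y)\le t)\ge\alpha\},\qquad \alpha\in(0,1).\tag{1}$$

For marginals on the real line, such objectives also belong to the distorted transport framework of Liu et al. (2023).

ZR describe an optimal plan by three parameters: a threshold $t$, a vector $\psi$ that determines the admissible values of $Y$ given $X$, and a vector $\theta$ that breaks ties among them. Their main theorem (ZR, Theorem 3.6) says that the choice probabilities computed from sample estimates of these parameters have expected error $O(N^{-1/2})$.

Theirs is the only earlier proof we know of. The characterization uses Hahn–Banach separation, total unimodularity, and subdifferentials of expectations. The rate then requires Vapnik–Chervonenkis theory to estimate $t$, an exponential bound to identify $\psi$, and an eigenvalue bound on a Hessian to estimate $\theta$.

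Our proof compares the plans directly, in three steps:

1. For two softmax rules that differ by a deterministic shift of the scores, the $L^1$ distance between the rules is controlled by the distance between their means.
2. A limit of softmax rules solves (1) and inherits this inequality. Hence, at the optimal threshold, *any* pair $(\theta,\psi)$ that nearly reproduces the marginal of $Y$ nearly reproduces the optimal plan.
3. The error in that marginal is bounded by the sample gradient and by the errors of finitely many univariate empirical distribution functions.

The only nonelementary tool is the Dvoretzky–Kiefer–Wolfowitz inequality. No result of ZR is assumed.

The closest precedent for the first step is Theorem 1.3 of Bansil & Kitagawa (2020), which bounds the change in the cells of a deterministic transport map by the change in their masses. Its proof also orders the alternatives and takes partial sums, but it assumes smooth, twisted costs, which exclude ties of positive probability. Our inequality is a softmax counterpart. It rests on the classical fact that a monotone likelihood ratio implies stochastic dominance (Lehmann 1955). Stability of entropic plans is known in much more general settings (Deligiannidis et al. 2021, Eckstein & Nutz 2021). What we need here is a linear bound that survives as the regularization vanishes.

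The second step uses standard entropic smoothing (Cuturi 2013, Genevay et al. 2016), whose limit for linear programs was studied by Cominetti & San Martín (1994). The estimator itself is that of ZR.

In summary: 1) We prove ZR's main theorem, and the characterization behind it, without showing convergence of either $\psi$ or $\theta$. 2) The resulting bound holds sample by sample, for arbitrary $\psi$ and $\theta$, even when no optimal $\theta$ exists. 3) We replace a joint density assumption by a weaker growth condition, which holds in geographical partitioning.

## 2 Modeling and analysis

Let $X$ have density $f$ on $\mathcal X\subseteq\mathbb R^d$, and let $P(Y=k)=p_k>0$ for $k=1,\dots,K$. The costs $c(X,k)$ are finite almost surely. A *rule* is a measurable map $q$ from $\mathcal X$ to the probability vectors in $\mathbb R^K$. It represents the plan $\pi(x,k)=f(x)q_k(x)$, and it is *feasible* if $\mathbb E\,q(X)=p$. The proofs in this section never use the density, so they also apply to empirical distributions.

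The *pattern* of $x$ at threshold $t$ is the binary vector with entries $a_k(t,x)=1_{\{c(x,k)\le t\}}$. When $t$ is fixed, we write $a$ for $a(t,X)$ and $q$ for $q(X)$, so that $P_\pi(c(X,Y)\le t)=\mathbb E(a^\top q)$. Following ZR, for $\psi,\theta\in\mathbb R^K$ define

$$g(\psi,t)=\mathbb E\max_k\,(a_k+\psi_k)-p^\top\psi,\qquad \alpha^*(t)=\inf_\psi g(\psi,t),\tag{2}$$

and

$$S(t,\psi,x)=\arg\max_k\,(a_k(t,x)+\psi_k),\qquad \rho_k(x,\theta,t,\psi)=\frac{e^{\theta_k}1_{\{k\in S(t,\psi,x)\}}}{\sum_{j\in S(t,\psi,x)}e^{\theta_j}}.\tag{3}$$

Section 2.1 proves the basic inequality. Section 2.2 constructs an optimal rule, and Section 2.3 identifies it with the rule of ZR.

### 2.1 First building block: a softmax inequality

Let $\sigma_k(u)=e^{u_k}/\sum_j e^{u_j}$. The rule in (3) is a limit of softmax rules:

$$\rho(x,\theta,t,\psi)=\lim_{M\to\infty}\sigma\big(Ma(t,x)+M\psi+\theta\big).\tag{4}$$

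Both $\psi$ and $\theta$ enter through a shift that does not depend on $x$, so the following result handles them together.

**Proposition 2.1.** *Let $U$ be a random vector in $\mathbb R^K$, let $v,v'\in\mathbb R^K$ be deterministic, and put $\Delta=\sigma(U+v)-\sigma(U+v')$. Then $\mathbb E|\Delta_k|\le\|\mathbb E\Delta\|_1$ for every $k$.*

**Proof:** Relabel the coordinates so that $v_j-v'_j$ is nonincreasing in $j$. This ordering does not depend on $U$. The ratio $\sigma_j(U+v)/\sigma_j(U+v')$ equals $e^{v_j-v'_j}$ times a positive factor common to all $j$, so it is nonincreasing too. Thus, in the list $\Delta_1,\dots,\Delta_K$, the nonnegative terms precede the negative ones. The list sums to zero, so its initial sums are nonnegative and its final sums are nonpositive. Consequently,

$$|\Delta_k|=\Big|\sum_{j<k}\Delta_j+\sum_{j>k}\Delta_j\Big|\le\sum_{j<k}\Delta_j-\sum_{j>k}\Delta_j.$$

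The expectation of the right-hand side is at most $\|\mathbb E\Delta\|_1$. $\square$

### 2.2 Quantile optimization

For nonempty $A\subseteq\{1,\dots,K\}$, let $p(A)=\sum_{k\in A}p_k$, and let $F_A$ be the distribution function of $\min_{k\in A}c(X,k)$. The next formula, which also appears in ZR, is a minimum-cut formula of the kind found in Strassen (1965). We derive it by the usual level-set rounding.

**Proposition 2.2.** *The infimum in (2) is attained by a binary vector, and*

$$\alpha^*(t)=\min_{A\ne\emptyset}\big\{1-p(A)+F_A(t)\big\}.\tag{5}$$

**Proof:** Adding a constant to all entries of $\psi$ leaves $g$ unchanged, so take $\max_k\psi_k=1$. The sets $A_u=\{k:\psi_k>u\}$ are nonempty for $0\le u<1$. With $\psi_k^+=\max(\psi_k,0)$, we have

$$\max_k(a_k+\psi_k)=1+\max_k a_k\psi_k^+=1+\int_0^1\max_{k\in A_u}a_k\,du,\qquad p^\top\psi\le p^\top\psi^+=\int_0^1p(A_u)\,du.$$

Hence $g(\psi,t)\ge\int_0^1\big(1-p(A_u)+F_{A_u}(t)\big)\,du$, with equality when $\psi$ is the indicator of a nonempty set. $\square$

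For any feasible rule $q$ and any $\psi$, the constraint $\mathbb Eq=p$ gives

$$g(\psi,t)-\mathbb E(a^\top q)=\mathbb E\sum_k q_k\Big[\max_j(a_j+\psi_j)-(a_k+\psi_k)\Big]\ge0.\tag{6}$$

So no feasible rule puts more than $\alpha^*(t)$ of the cost distribution at or below $t$. The next theorem supplies a rule that attains this bound and is stable. Its proof is in the Appendix.

**Theorem 2.1.** *For every $t$, there is a feasible rule $q^t$ with $\mathbb E(a^\top q^t)=\alpha^*(t)$ such that, for all $\theta,\psi\in\mathbb R^K$ and all $k$,*

$$\mathbb E\big|\rho_k(X,\theta,t,\psi)-q^t_k(X)\big|\le\big\|\mathbb E\rho(X,\theta,t,\psi)-p\big\|_1.\tag{7}$$

By (5), $\alpha^*$ is nondecreasing and right-continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. We can therefore define

$$t^*=\min\{t:\alpha^*(t)\ge\alpha\},\qquad \rho^*=q^{t^*}.$$

If each $c(X,k)$ has a density, then $\alpha^*$ is continuous by (5), and $\alpha^*(t^*)=\alpha$.

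### 2.3 Characterization of tie-breaking rules

ZR select the tie-breaking vector by maximizing, over $\theta$, the concave function

$$L(\theta,t,\psi)=p^\top\theta-\mathbb E\log\sum_{k\in S(t,\psi,X)}e^{\theta_k},\qquad \nabla_\theta L=p-\mathbb E\rho(X,\theta,t,\psi).\tag{8}$$

Their description of the optimal plans now follows.

**Proposition 2.3.** *Let $\psi^*$ be any minimizer of $g(\cdot,t^*)$.*

*(i) The optimal value of (1) is $t^*$, and $\rho^*$ attains it.*

*(ii) If $\alpha^*(t^*)=\alpha$, a feasible rule is optimal exactly when $Y\in S(t^*,\psi^*,X)$ almost surely. In particular, ties can be broken so as to preserve the marginal $p$.*

*(iii) If $\theta^*$ maximizes $L(\cdot,t^*,\psi^*)$, then $\rho(X,\theta^*,t^*,\psi^*)=\rho^*(X)$ almost surely.*

**Proof:** A rule has $\alpha$-quantile at most $t$ exactly when $\mathbb E(a(t,X)^\top q)\ge\alpha$. Thus (6) and Theorem 2.1 give (i). In (ii), we have $g(\psi^*,t^*)=\alpha$, so optimality means that the right-hand side of (6) vanishes at $(\psi^*,t^*)$. This is the stated condition. In (iii), the gradient in (8) is zero, and hence so is the right-hand side of (7). $\square$

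The feasibility criterion of ZR (their Theorem 2.1) is another consequence. We do not need it, but derive it in the Appendix for completeness.

**Proposition 2.4.** *Fix $t$ and $\alpha$. Exactly one of the following exists: a feasible rule with $\mathbb E(a^\top q)=\alpha$; or a triple $(\zeta,\phi,\psi)$, with $\zeta\in\mathbb R$, $\psi\in\mathbb R^K$ and $\phi(X)$ integrable, such that*

$$\zeta a_k(t,x)+\phi(x)+\psi_k\ge0\ \text{ for all }x,k,\qquad \alpha\zeta+\mathbb E\phi(X)+p^\top\psi<0.$$

## 3 Algorithms and performance guarantees

Let $X^1,\dots,X^N$ be independent copies of $X$, and let $\mathbb E^N$ denote the sample average. From now on, $X$ is a fresh draw, independent of the sample and of all estimators. The symbol $\mathbb E_X$ integrates over $X$ alone, and $\lesssim$ hides constants that do not depend on $N$. We use two assumptions.

**(A1)** Each $c(X,k)$ has a density bounded above by $B$.

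**(A2)** There are $\kappa,r>0$ such that $|\alpha^*(t)-\alpha|\ge\kappa|t-t^*|$ whenever $|t-t^*|\le r$.

ZR assume (A1) together with the hypothesis of the next proposition, so their setting is contained in ours.

**Proposition 3.1.** *Suppose that $\alpha^*(t_0)=\alpha$, and that $(c(X,1),\dots,c(X,K))$ has a density bounded below by $C>0$ near $(t_0,\dots,t_0)$. Then $t_0=t^*$ and (A2) holds.*

**Proof:** Choose $r>0$ so that the lower bound holds on $[t_0-2r,t_0+2r]^K$, and set $\kappa=Cr^{K-1}$. Let $t_0-r\le s<t\le t_0+r$ and $j\in A$. With probability at least $\kappa(t-s)$, the cost $c(X,j)$ lies in $(s,t]$ and all the others lie in $(t_0+r,t_0+2r]$. Therefore $F_A(t)-F_A(s)\ge\kappa(t-s)$ for every nonempty $A$. By (5), $\alpha^*(t)-\alpha^*(s)\ge\kappa(t-s)$, which gives both claims. $\square$

### 3.1 Learning the optimal quantile

Let $\hat\alpha^N$ and $F_A^N$ be the sample versions of $\alpha^*$ and $F_A$. The estimator of ZR is $\hat t^N=\inf\{t:\hat\alpha^N(t)\ge\alpha\}$. It is finite, by (5) for the empirical distribution. We will express all sampling errors through the single quantity

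$$\varepsilon_N=\max_{A\neq\emptyset}\ \sup_t\big|F^N_A(t)-F_A(t)\big|.$$

The inequality of Dvoretzky et al. (1956), with the constant of Massart (1990), states that the empirical distribution function $F^N$ of $N$ independent real random variables with common distribution function $F$ satisfies $P(\sup_t|F^N(t)-F(t)|>u)\le2e^{-2Nu^2}$ for all $u>0$. A union bound, followed by integration over $u$, gives

$$P(\varepsilon_N>u)\le2^{K+1}e^{-2Nu^2},\qquad \mathbb E\,\varepsilon_N\lesssim N^{-1/2}.\tag{9}$$

**Proposition 3.2.** *If each $c(X,k)$ has a density, then $|\alpha^*(\hat t^N)-\alpha|\le\varepsilon_N$. If (A2) also holds, then*

$$\min\{r,|\hat t^N-t^*|\}\le\varepsilon_N/\kappa.\tag{10}$$

**Proof:** Applying (5) to both distributions gives $\sup_t|\hat\alpha^N(t)-\alpha^*(t)|\le\varepsilon_N$. Hence $\alpha^*(t)\le\alpha+\varepsilon_N$ for $t<\hat t^N$, and $\alpha^*(t)\ge\alpha-\varepsilon_N$ for $t>\hat t^N$. Continuity proves the first claim. For the second, (A2) and monotonicity give $|\alpha^*(t)-\alpha|\ge\kappa\min\{r,|t-t^*|\}$ for every $t$. $\square$

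Together with (9), this also recovers the concentration bounds in Theorems 3.1 and 3.2 of ZR.

### 3.2 Learning the tie-breaking rule

ZR take $\hat\psi$ to be a binary minimizer of the sample version of $g(\cdot,\hat t^N)$. They then choose $\hat\theta$ so that the sample version of the gradient in (8),

$$\ell^N(\theta,t,\psi)=p-\mathbb E^N\rho(X,\theta,t,\psi),$$

is small at $(\hat\theta,\hat t^N,\hat\psi)$. The main theorem, proved in the Appendix, shows that this last property is the only one needed of $\hat\theta$ and $\hat\psi$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $D=3^K+3(KB+1/r)/\kappa$. Almost surely, for all $\theta,\psi\in\mathbb R^K$ and all $k$,*

$$\mathbb E_X\big|\rho_k(X,\theta,\hat t^N,\psi)-\rho^*_k(X)\big|\le\big\|\ell^N(\theta,\hat t^N,\psi)\big\|_1+D\,\varepsilon_N.\tag{11}$$

*Consequently, any estimators $\hat\theta,\hat\psi$ with*

$$\mathbb E\big\|\ell^N(\hat\theta,\hat t^N,\hat\psi)\big\|_2\lesssim N^{-1/2}\tag{12}$$

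*satisfy*

$$\mathbb E\big|\rho_k(X,\hat\theta,\hat t^N,\hat\psi)-\rho^*_k(X)\big|\lesssim N^{-1/2}.\tag{13}$$

By Proposition 2.3(iii), we may replace $\rho^*_k(X)$ in (13) by $\rho_k(X,\theta^*,t^*,\psi^*)$, for any minimizer $\psi^*$ and any corresponding maximizer $\theta^*$. With Proposition 3.1, this is Theorem 3.6 of ZR. Their normalization $\theta_K=0$ makes no difference: it leaves $\rho$ unchanged, and since the entries of $\ell^N$ sum to zero, dropping the last one changes its $1$-norm by at most a factor of two.

There are two reasons, besides brevity, to avoid estimating $\theta^*$.

First, (12) does not control $\mathbb E\|\hat\theta-\theta^*\|_2$ when $K\ge2$. Since $\|\ell^N\|_1\le2$, resetting $\hat\theta_1$ to $N$ on an event of probability $N^{-1/2}$ preserves (12) and makes that expectation diverge. The intermediate Theorem 3.5 of ZR thus needs an additional hypothesis, although their main theorem does not.

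Second, $\theta^*$ may fail to exist. Let $K=2$, let $X$ be uniform on $[0,1]^2$, and let $c(x,k)$ be the $k$th coordinate of $x$. Take $p=(3/4,1/4)$ and $\alpha=3/4$. By (5), $t^*=1/2$ and $\psi^*=(1,1)$ is a minimizer, and ZR's density assumptions hold. The set $S(t^*,\psi^*,X)$ equals $\{2\}$ with probability $1/4$ and $\{1,2\}$ with probability $1/2$. Every finite $\theta$ therefore gives the second alternative more than its prescribed mass. Theorem 3.1 still applies, with target $\rho^*$.

Condition (12) can be met even in such cases. Let $\hat\psi$ be ZR's estimator, and let $L^N(\theta)$ be the sample version of $L(\theta,\hat t^N,\hat\psi)$. For the empirical distribution, Theorem 2.1 and (6) give a feasible rule $q$ supported on the sets $S(\hat t^N,\hat\psi,X^n)$. Writing $p^\top\theta=\mathbb E^N(q^\top\theta)$ shows that $L^N\le0$, while $L^N(0)\ge-\log K$. Hence the maximizer $\hat\theta$ of $L^N(\theta)-\|\theta\|_2^2/N$ has $\|\hat\theta\|_2^2\le N\log K$, and

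$$\|\ell^N(\hat\theta,\hat t^N,\hat\psi)\|_2=2\|\hat\theta\|_2/N\le2\sqrt{(\log K)/N}.$$

## 4 Application: geographical partitioning

In the application considered by ZR, $X$ is a customer's location and $c(x,k)=\|x-x_k\|$ is the distance to a facility at $x_k$. If $K>d$, the vector of costs lies in a Lipschitz image of $\mathbb R^d$ in $\mathbb R^K$, which has measure zero. The joint density assumption therefore fails for every planar problem with three or more facilities. Assumption (A2) does not have this restriction.

**Proposition 4.1.** *Let $\mathcal X$ be compact and convex with nonempty interior, and let $f$ be bounded above and away from zero on $\mathcal X$. Let $x_1,\dots,x_K\in\mathcal X$, and let $c(x,k)=\|x-x_k\|$ for any norm. Then (A1) and (A2) hold for every $\alpha\in(0,1)$.*

The proof is in the Appendix. In particular, the rate (13) holds for ZR's example with six facilities in the unit square.

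## 5 Conclusion

The square-root rate has two sources. The optimal threshold is a quantile of the distribution function (5), so it can be estimated like an ordinary quantile. At that threshold, inequality (7) makes the plan as accurate as its marginal, whatever the dual variables may be. The exponential dependence of $D$ on $K$ enters through the count of patterns and, possibly, through $\kappa$. We have not tried to optimize it.

## 6 Appendix: proofs

Sections 6.1 and 6.2 complete the proof of the main theorem. Sections 6.3 and 6.4 prove the two supplementary results.

### 6.1 Proof of Theorem 2.1

For each integer $M\ge1$, consider the smooth function

$$\Phi_M(v)=\mathbb E\log\sum_ke^{Ma_k+v_k}-p^\top v.$$

It is unchanged when a constant is added to all entries of $v$. When $\max_kv_k=0$, it is at least $\sum_kp_k|v_k|$. Since all $p_k$ are positive, it has a minimizer $v^M$. The equation $\nabla\Phi_M(v^M)=0$ says that the rule $s^M(x)=\sigma(Ma(t,x)+v^M)$ is feasible. There are finitely many patterns, so a subsequence of these rules converges uniformly to a feasible rule $q^t$.

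For $u\in\mathbb R^K$ with gaps $\delta_k=\max_ju_j-u_k$, we have $\sum_k\sigma_k(u)\delta_k\le\sum_k\delta_ke^{-\delta_k}\le K$. Thus, for $q=s^M$ and $\psi=v^M/M$, the right-hand side of (6) is at most $K/M$. It follows that

$$\mathbb E(a^\top s^M)\ge g(v^M/M,t)-K/M\ge\alpha^*(t)-K/M.$$

In the limit, $\mathbb E(a^\top q^t)\ge\alpha^*(t)$, and (6) gives the reverse inequality.

Finally, apply Proposition 2.1 with $U=Ma$, $v=M\psi+\theta$ and $v'=v^M$. Since $\mathbb Es^M=p$,

$$\mathbb E\big|\sigma_k(Ma+M\psi+\theta)-s^M_k(X)\big|\le\big\|\mathbb E\,\sigma(Ma+M\psi+\theta)-p\big\|_1.$$

Letting $M\to\infty$ along the subsequence and using (4) gives (7). $\square$

### 6.2 Proof of Theorem 3.1

Fix the sample and the vectors $\theta,\psi$. Write $\hat\rho=\rho(X,\theta,\hat t^N,\psi)$ and $\tilde\rho=\rho(X,\theta,t^*,\psi)$. These are the same function of the pattern, evaluated at two thresholds.

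*Step 1: changing the threshold.* The two patterns differ only if some $c(X,k)$ lies between $\hat t^N$ and $t^*$. By (A1) and (10), the probability $\eta$ over $X$ that they differ satisfies

$$\eta\le\min\{1,KB|\hat t^N-t^*|\}\le(KB+1/r)\min\{r,|\hat t^N-t^*|\}\le(KB+1/r)\,\varepsilon_N/\kappa.$$

Moreover, $\mathbb E_X|\hat\rho_k-\tilde\rho_k|\le\eta$ and $\|\mathbb E_X\hat\rho-\mathbb E_X\tilde\rho\|_1\le2\eta$.

*Step 2: changing the distribution.* For any threshold $t$ and any $b\in\{0,1\}^K$,

$$1_{\{a=b\}}=\prod_{k:\,b_k=0}(1-a_k)\prod_{k:\,b_k=1}\big(1-(1-a_k)\big).$$

This expands into $2^{\|b\|_1}$ terms of the form $\pm\prod_{k\in A}(1-a_k)$. For nonempty $A$, the product has mean $1-F_A(t)$ and sample mean $1-F^N_A(t)$. For empty $A$, it is constant. The true and empirical distributions of the pattern are therefore within $\sum_b2^{\|b\|_1}\varepsilon_N=3^K\varepsilon_N$ of each other in $1$-norm, simultaneously for all $t$. Since $\hat\rho$ is a probability vector determined by the pattern at $\hat t^N$,

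$$\|\mathbb E_X\hat\rho-\mathbb E^N\hat\rho\|_1\le3^K\varepsilon_N.$$

*Step 3: combining the bounds.* Using (7) at $t=t^*$ in the second line,

$$\begin{aligned}
\mathbb E_X|\hat\rho_k-\rho_k^*(X)|&\le\eta+\mathbb E_X|\tilde\rho_k-\rho^*_k(X)|\\
&\le\eta+\|\mathbb E_X\tilde\rho-p\|_1\\
&\le3\eta+\|\mathbb E_X\hat\rho-p\|_1\\
&\le3\eta+3^K\varepsilon_N+\|\ell^N(\theta,\hat t^N,\psi)\|_1.
\end{aligned}$$

With the bound on $\eta$, this proves (11). It holds for all $\theta,\psi$ at once, so we may substitute $\hat\theta,\hat\psi$ and take expectations. Then (13) follows from (9), (12) and $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$. $\square$

### 6.3 Proof of Proposition 2.4

Suppose that both objects exist. Multiply the pointwise inequality by $q_k(x)$, sum over $k$, and take expectations. This gives $\alpha\zeta+\mathbb E\phi(X)+p^\top\psi\ge0$, a contradiction.

Now suppose that no such rule exists. Let $\beta$ be the value of (2) with $a_k$ replaced by $1-a_k$, which is the pattern of the cost $a_k(t,x)$ at threshold $0$. By (6), Theorem 2.1 and convexity, the values of $\mathbb E(a^\top q)$ over feasible rules form the interval $[1-\beta,\alpha^*(t)]$. So $\alpha$ lies outside it.

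If $\alpha>\alpha^*(t)$, take $\zeta=-1$ and let $-\psi$ attain $\alpha^*(t)$. If $\alpha<1-\beta$, take $\zeta=1$ and let $-\psi$ attain $\beta$. These minimizers exist by Proposition 2.2. In either case, set $\phi(x)=\max_k(-\zeta a_k(t,x)-\psi_k)$. The pointwise inequality holds, and $\alpha\zeta+\mathbb E\phi(X)+p^\top\psi$ equals $\alpha^*(t)-\alpha<0$ in the first case and $\alpha+\beta-1<0$ in the second. $\square$

### 6.4 Proof of Proposition 4.1

For $0\le s<t$, the shell $\{x:s<\|x-x_k\|\le t\}$ has volume proportional to $t^d-s^d$. Since $f$ and $\mathcal X$ are bounded, each $c(X,k)$ has a Lipschitz distribution function. This is (A1). In particular $\alpha^*(t^*)=\alpha$, and $t^*>0$ because $\alpha^*(0)=0$.

If $F_A(t^*)=1$, the corresponding term of (5) is at least $1>\alpha$ at $t^*$. By continuity, it does not attain the minimum near $t^*$. It therefore suffices to show that every other $F_A$ grows at least linearly near $t^*$.

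Fix such an $A$. The function $u(x)=\min_{k\in A}\|x-x_k\|$ is Lipschitz for the Euclidean distance, say with constant $\Lambda$. There is an interior point $y$ of $\mathcal X$, close to a facility in $A$, with $u(y)<t^*$. Since $F_A(t^*)<1$, there is also an interior point $z$ with $u(z)>t^*$. Choose $r>0$ and a thin cylinder in $\mathcal X$ with axis $[y,z]$, such that $u<t^*-r$ on one base and $u>t^*+r$ on the other.

Let $t^*-r\le s<t\le t^*+r$. On each segment that joins the bases parallel to the axis, $u$ takes every value in $(s,t]$. The part of the segment where $s<u\le t$ therefore has length at least $(t-s)/\Lambda$. Fubini's theorem and the lower bound on $f$ give $F_A(t)-F_A(s)\ge\kappa_A(t-s)$ for some $\kappa_A>0$. Taking the smallest $r$ and $\kappa_A$ over the finitely many sets $A$, and shrinking $r$ if necessary so that the discarded terms stay inactive, yields (A2) through (5). $\square$
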